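# A variant of $Q$-learning with linear function approximation that converges under every exploring policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular $Q$-learning converges whenever every state-action pair is sampled infinitely often. We give a variant of $Q$-learning with linear function approximation that converges with probability 1 under the same condition, using memory linear in the number of features. The sampling may depend on the whole history, as it does under $\epsilon$-greedy exploration. The limit is deterministic and does not depend on the sampling frequencies. Its sup-norm error is at most $\frac{1+\gamma}{(1-\gamma)(1-\tau)}$ times that of the best approximation of $Q^*$, where $\tau>0$ can be chosen arbitrarily small. This removes both the independence assumption and the additive bias from the guarantees of Carvalho, Melo and Santos. We also prove a polynomial finite-time bound. Finally, we show that their algorithm can fail to converge under our sampling condition, and that the exponent of $1/(1-\gamma)$ in our bound is optimal for learners with small memory, under a standard complexity assumption.

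## 1 Introduction

We study whether the convergence theorem for tabular $Q$-learning [25] has a counterpart for linear function approximation. The tabular theorem asks only that no state-action pair be abandoned, and its limit is the same however the pairs are chosen. With linear approximation, $Q$-learning can diverge even under a fixed sampling distribution [2, 24].

Convergence can be recovered by restricting the features [24] or their interaction with the sampling distribution [13, 19]. Carvalho, Melo and Santos [4] avoid such restrictions with *coupled $Q$-learning* (CQL). It converges under independent sampling, but its limit is biased even in the tabular case. Later regularized methods [14, 28, 29] allow Markovian data or give finite-time bounds, and [29] allows some smoothly varying policies. Their limits are still biased and still depend on the sampling distribution. Truncation [6] gives an error bound that vanishes for classes closed under the Bellman operator, but does not give convergence to a point in general. Multi-step targets [5] reduce the bias using independent samples and a simulator. The tournament method of [27] competes with the best approximation of $Q^*$, using independent data and an enumeration of the function class.

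Less is known when the policy reacts to the current estimate. The iterates of linear $Q$-learning are bounded under suitable softmax policies [15, 20], but there can be several equilibria even when $Q^*$ is representable [18]. The analysis of convex $Q$-learning [16] assumes a stationary policy and explicitly leaves out $\epsilon$-greedy training.

Our approach draws on two ideas from dynamic programming:

- Any function can be shifted into an *upper bound* on $Q^*$ once its largest Bellman residual is known [17]. Minimizing such bounds is the convex problem behind approximate linear programming [8].
- The bound can be minimized *separately at each state*. This device appears in the analysis of relaxed linear programs [12] and in planning with a simulator [22].

We combine these ideas in an algorithm that, like CQL, has two parameter vectors.

- The fast vector computes the least upper bound at one pair at a time.
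- The slow vector fits these bounds in the worst case over pairs. Its weight decay is proportional to the current fitting error, which selects a unique limit and vanishes when the fit is exact.

We prove convergence with probability 1 (w.p.1) under arbitrary adaptive sampling, with an error proportional to the best approximation error of $Q^*$. We know of no earlier method for general features that has both properties with memory linear in the number of features. The price is sample efficiency. The algorithm waits for selected pairs to recur, and its finite-time bound is much larger than those of [6, 28], which concern weaker guarantees.

**Notation:**

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write $z=(x,a)$ for a state-action pair and $\nu(f)$ for the mean of $f$ under a distribution $\nu$. The horizon is $h=1/(1-\gamma)$. We often use $1+\gamma h=h$ and $1+2\gamma h=(1+\gamma)h$.

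## 2 Background

Consider a Markov decision problem (MDP) with a countable state space $\mathcal X$, a finite action space $\mathcal A$, transition probabilities $\mathbf P$, mean reward $R$ and discount $\gamma\in[0,1)$. Rewards satisfy $|r_t|\le\rho$, with $\rho>0$. The optimal action-value function $Q^*$ is the unique bounded fixed point of the Bellman operator

$$(\mathsf HQ)(z)=R(z)+\gamma\sum_{x'}\mathbf P(x'\mid z)\max_{a'}Q(x',a').$$

The learner observes a stream of transitions $(z_t,r_t,x'_t)$, which may or may not form a trajectory.

### 2.1 $Q$-learning with function approximation

Given features $\boldsymbol\phi:\mathcal X\times\mathcal A\to\mathbb R^K$, let $Q_{\boldsymbol w}=\boldsymbol\phi\cdot\boldsymbol w$. Theorem 1 of [4] states that CQL converges w.p.1, for suitable step sizes, if the transitions are i.i.d. with law $\mu$, $\|\boldsymbol\phi\|\le1$, and $\boldsymbol\Sigma_\mu=\mathbb E_\mu[\boldsymbol\phi\boldsymbol\phi^T]$ is non-singular. If also $\boldsymbol\Sigma_\mu=\sigma\boldsymbol I$, Theorem 2 of [4] bounds the error of the limit by

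$$\frac{\|Q^*-\mathrm{Proj}_\Phi Q^*\|_\infty}{1-\gamma}+\xi_\sigma,\qquad \xi_\sigma=\frac{1-\sigma}{\sigma}\frac{\gamma\rho}{(1-\gamma)^2},\tag{1}$$

where $\mathrm{Proj}_\Phi$ is the orthogonal projection onto the span of the features.

Since $K\sigma=\operatorname{tr}\boldsymbol\Sigma_\mu\le1$, we have $\xi_\sigma\ge(K-1)\gamma\rho h^2$. For $K\ge2$ and $\gamma\ge1/2$, this is at least $\rho h$, so the zero function also satisfies (1). We improve these results in two ways:

- Independent sampling is replaced by the condition of the tabular theorem.
- The term $\xi_\sigma$ and the orthogonality requirement are removed.

## 3 Majorant $Q$-learning

We call our method *majorant $Q$-learning* (MQL). Its parameters are a radius $B\ge\rho$ and a tolerance $\tau\in(0,1/2]$. Let $\mathcal W=\{\boldsymbol w:\|\boldsymbol w\|\le B\}$, and let $\Pi$ be the Euclidean projection onto $\mathcal W$. The algorithm starts from any $\boldsymbol u_1\in\mathcal W$ and works in rounds $k=1,2,\dots$, with step size $\alpha_k=B/(2h\sqrt k)$.

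A *cell* is a set of pairs, in the simplest case a single pair. A *scan* goes through a finite sequence of cells, generated one at a time. Round $k$ uses the following operations.

**Probe.** To probe a cell $S$ at $\boldsymbol w$, wait for the next $k$ transitions with $z_t\in S$. Let $\bar r$, $\bar{\boldsymbol\phi}$ and $\bar{\boldsymbol\phi}'$ be the averages of $r_t$, $\boldsymbol\phi(z_t)$ and $\boldsymbol\phi(x'_t,a'_t)$ over these transitions, where $a'_t$ is greedy for $Q_{\boldsymbol w}$. Compute

$$y=\bar r+\gamma\bar{\boldsymbol\phi}'\cdot\boldsymbol w,\qquad \delta=y-\bar{\boldsymbol\phi}\cdot\boldsymbol w,\qquad \boldsymbol g=\gamma\bar{\boldsymbol\phi}'-\bar{\boldsymbol\phi}.$$

Thus $y$ is the average $Q$-learning target, $\delta$ is the average temporal difference, and $\boldsymbol g$ is its subgradient.

**Search.** To search at $\boldsymbol w$, perform a scan, probe each of its cells at $\boldsymbol w$, and return the $(\delta,\boldsymbol g)$ with the largest $\delta$.

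**Fast iteration.** For a cell $S$, set $\boldsymbol v_1=\boldsymbol0$. For $j=1,\dots,k$, probe $S$ at $\boldsymbol v_j$ to obtain $(y_j,\bar{\boldsymbol\phi}_j,\bar{\boldsymbol\phi}'_j)$, search at $\boldsymbol v_j$ to obtain $(\delta_j,\boldsymbol g_j)$, and update

$$\boldsymbol v_{j+1}\leftarrow\Pi\big(\boldsymbol v_j-\alpha_k(\gamma\bar{\boldsymbol\phi}'_j+\gamma h\boldsymbol g_j)\big).\tag{2a}$$

Return $\boldsymbol\psi_S=\frac1k\sum_j\bar{\boldsymbol\phi}_j$ and the label $\ell_S=\frac1k\sum_j(y_j+\gamma h\delta_j)$.

**Slow iteration.** Round $k$ first searches at $\boldsymbol u_k$, obtaining $(\delta,\boldsymbol g)$. It then performs one scan and runs the fast iteration on each cell $S$ of that scan. Among the affine functions of $\boldsymbol w$

$$0,\qquad \frac{\delta+\boldsymbol g\cdot(\boldsymbol w-\boldsymbol u_k)}{1+\gamma},\qquad \boldsymbol\psi_S\cdot\boldsymbol w-\ell_S,\tag{3}$$

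let $L_k$ be one with the largest value at $\boldsymbol u_k$, and set $m_k=L_k(\boldsymbol u_k)\ge0$. The round ends with

$$\boldsymbol u_{k+1}\leftarrow\Pi\Big(\boldsymbol u_k-\alpha_k\Big(\nabla L_k+\frac{2\tau m_k}{B^2-\tau\|\boldsymbol u_k\|^2}\,\boldsymbol u_k\Big)\Big).\tag{2b}$$

All averages and maxima are accumulated online. MQL therefore stores $O(K)$ numbers, a constant number of counters and the descriptions of two cells. Each transition costs $O(K|\mathcal A|)$ operations and a membership test. No simulator or replay buffer is used.

### 3.1 Convergence analysis

Let $\mathcal F_t$ contain the history up to and including the choice of $z_t$. We make three assumptions.

**(I)** Given $\mathcal F_t$, the state $x'_t$ has law $\mathbf P(\cdot\mid z_t)$ and $r_t$ has mean $R(z_t)$. There is a fixed set $\mathcal Z\subseteq\mathcal X\times\mathcal A$ such that, w.p.1, all $z_t$ lie in $\mathcal Z$ and every pair in $\mathcal Z$ is sampled infinitely often.

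**(II)** $\|\boldsymbol\phi(z)\|\le1$ for every pair, and $\{\boldsymbol\phi(z):z\in\mathcal Z\}$ spans $\mathbb R^K$.

**(III)** Cells are nonempty subsets of $\mathcal Z$, each chosen before it is probed. For some constant $N\ge1$, every scan in round $k$ has between $1$ and $Nk$ cells. W.p.1, each singleton $\{z\}$ with $z\in\mathcal Z$ appears in all but finitely many scans.

To describe the limit, define

$$b(\boldsymbol w)=\sup_{z\in\mathcal Z}(\mathsf HQ_{\boldsymbol w}-Q_{\boldsymbol w})(z),\qquad U(z)=\min_{\boldsymbol v\in\mathcal W}\big[(\mathsf HQ_{\boldsymbol v})(z)+\gamma h\,b(\boldsymbol v)\big],$$

$$\mathcal E(\boldsymbol w)=\max\Big\{0,\ \frac{b(\boldsymbol w)}{1+\gamma},\ \sup_{z\in\mathcal Z}(Q_{\boldsymbol w}-U)(z)\Big\},\qquad D(\boldsymbol w)=1-\frac{\tau\|\boldsymbol w\|^2}{B^2}.$$

**Theorem 1.** *Under Assumptions (I)–(III), the function $J=\mathcal E/D$ has a unique minimizer $\boldsymbol u^*$ on $\mathcal W$, and $\boldsymbol u_k\to\boldsymbol u^*$ w.p.1. In particular, the limit depends on the sampling only through the set $\mathcal Z$.*

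We first compare the assumptions with those of earlier work.

Assumption (I) requires no independence, stationarity, mixing or positive visit frequency. It holds in the i.i.d. setting of [4], with $\mathcal Z$ the set of pairs of positive probability. It also holds along a trajectory of a finite communicating MDP whenever all action probabilities stay above a positive constant. Indeed, from any history, each pair is then reached within $|\mathcal X|$ steps with probability bounded away from zero. This covers $\epsilon$-greedy exploration based on $\boldsymbol u_k$.

Assumption (II) is equivalent to the feature assumption of [4] in the i.i.d. setting. Here the normalization does not affect the solution, since rescaling the features and inversely rescaling $B$ leaves $Q_{\boldsymbol u^*}$ unchanged.

Assumption (III) is a design choice. If $\mathcal Z$ is known, as when $\mathcal Z=\mathcal X\times\mathcal A$, each scan can use the first $k$ pairs of an enumeration. Under i.i.d. sampling with unknown support, each scan can use $k$ singletons, each taken from a fresh sample. Round $k$ then has $k^2+2$ scans, and each misses $z$ with probability $(1-\mu(z))^k$, so (III) follows from the Borel–Cantelli lemma. Theorem 1 thus covers every problem covered by the convergence theorem of [4].

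### 3.1.1 Proof of Theorem 1

We use two lemmas, proved in the supplementary material. Fix $\zeta\in(0,1)$ and let

$$e_k=6B\sqrt{\frac{(K+5)\log(3Nk/\zeta)}{k}}.$$

This sequence decreases to zero, and $B/\sqrt k\le e_k/15$. For a probe in round $k$, let $\nu$ be the empirical distribution of its $k$ pairs, and let $Y(\boldsymbol w)$ be the average of $r_t+\gamma\max_{a'}Q_{\boldsymbol w}(x'_t,a')$ over its transitions. Call the round *accurate* if all its probes satisfy

$$|Y(\boldsymbol w)-\nu(\mathsf HQ_{\boldsymbol w})|\le e_k\quad\text{for all }\boldsymbol w\in\mathcal W.$$

**Lemma 1.** *Every round ends w.p.1. Round $k$ is accurate with probability at least $1-\zeta/(2k^2)$.*

**Lemma 2.** *The following hold in an accurate round $k$.*

*(a) The output of a search at $\boldsymbol w$ satisfies $\delta+\boldsymbol g\cdot(\boldsymbol w'-\boldsymbol w)\le b(\boldsymbol w')+e_k$ for all $\boldsymbol w'\in\mathcal W$.*

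*(b) It also satisfies $\delta\ge\inf_{z\in S}(\mathsf HQ_{\boldsymbol w}-Q_{\boldsymbol w})(z)-e_k$ for every cell $S$ of its scan.*

*(c) In a fast iteration on $S$, let $\nu_j$ be the empirical distribution of the probe that gives $y_j$, and let $\nu_S=\frac1k\sum_j\nu_j$. Then $\boldsymbol\psi_S=\nu_S(\boldsymbol\phi)$, $y_j\ge\nu_j(\mathsf HQ_{\boldsymbol v_j})-e_k$, and*

$$\ell_S\le\nu_S(\mathsf HQ_{\boldsymbol v})+\gamma h\,b(\boldsymbol v)+2he_k\quad\text{for all }\boldsymbol v\in\mathcal W.$$

*Proof of Theorem 1.* **The minimizer is unique.** Each function $\boldsymbol w\mapsto(\mathsf HQ_{\boldsymbol w})(z)$ is convex and $\gamma$-Lipschitz. Hence $b$ and $\mathcal E$ are convex and continuous, and $U$ is bounded. Since $1/2\le D\le1$ on $\mathcal W$, the function $J$ attains a minimum $J^*\ge0$.

If $J^*>0$, then $\mathcal E-J^*D$ is strictly convex and nonnegative on $\mathcal W$, and it vanishes exactly at the minimizers of $J$. There is therefore only one.

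If $J^*=0$, any minimizer $\boldsymbol w$ has $b(\boldsymbol w)\le0$ and, on $\mathcal Z$,

$$Q_{\boldsymbol w}\le U\le\mathsf HQ_{\boldsymbol w}+\gamma h\,b(\boldsymbol w)\le Q_{\boldsymbol w}+h\,b(\boldsymbol w)\le Q_{\boldsymbol w}.$$

So $Q_{\boldsymbol w}=U$ on $\mathcal Z$, which determines $\boldsymbol w$ by (II).

**The function $L_k$ nearly supports $\mathcal E$ at $\boldsymbol u_k$.** By Lemma 1 and the Borel–Cantelli lemma, w.p.1 all rounds end and all but finitely many are accurate. Fix such an outcome on which (III) holds. We claim that, for every $\eta>0$ and all large $k$,

$$m_k\ge\mathcal E(\boldsymbol u_k)-3h\eta,\qquad L_k(\boldsymbol w)\le\mathcal E(\boldsymbol w)+3h\eta\quad\text{for all }\boldsymbol w\in\mathcal W.\tag{4}$$

The functions $(\mathsf HQ_{\boldsymbol w}-Q_{\boldsymbol w})(z)$ and $(Q_{\boldsymbol w}-U)(z)$ are $2$-Lipschitz in $\boldsymbol w$. At each point of a finite $\eta/8$-net of $\mathcal W$, choose pairs that attain their two suprema over $\mathcal Z$ within $\eta/2$. The resulting finite set $\mathcal Z_\eta$ attains both suprema within $\eta$ at every $\boldsymbol w\in\mathcal W$. For large $k$, the round is accurate, $e_k\le\eta$, and every scan contains all singletons from $\mathcal Z_\eta$.

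By Lemma 2(b), a search at any $\boldsymbol w$ then returns $\delta\ge b(\boldsymbol w)-2\eta$. By Lemma 2(c), $\ell_{\{z\}}\le U(z)+2h\eta$ for $z\in\mathcal Z_\eta$. As $m_k$ is the largest value at $\boldsymbol u_k$ of the functions in (3), the first inequality in (4) follows.

For the second inequality, consider a fast iteration on any cell $S$. Its terms satisfy

$$y_j+\gamma h\delta_j\ge\nu_j(\mathsf HQ_{\boldsymbol v_j})-\eta+\gamma h\big(b(\boldsymbol v_j)-2\eta\big)\ge\nu_j(U)-2h\eta.$$

Averaging over $j$ gives

$$\boldsymbol\psi_S\cdot\boldsymbol w-\ell_S\le\nu_S(Q_{\boldsymbol w}-U)+2h\eta\le\mathcal E(\boldsymbol w)+2h\eta.$$

The other two functions in (3) are at most $\mathcal E(\boldsymbol w)+\eta$, by Lemma 2(a) and $\mathcal E\ge0$. This proves (4).

**The iterates approach $\boldsymbol u^*$.** Let $\lambda_k=m_k/D(\boldsymbol u_k)$. The direction in (2b) is

$$\boldsymbol G_k=\nabla L_k+2\tau\lambda_k\boldsymbol u_k/B^2.$$

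It is the gradient of $L_k-\lambda_kD$ at $\boldsymbol u_k$, as in Dinkelbach's treatment of ratios [9]. Every probe has $|y|\le2B$ and $|\delta|\le3B$. Hence $m_k\le3hB$ and $\|\boldsymbol G_k\|\le1+6h\le7h$. By convexity of $L_k-\lambda_kD$, which vanishes at $\boldsymbol u_k$,

$$\boldsymbol G_k\cdot(\boldsymbol u_k-\boldsymbol w)\ge\lambda_kD(\boldsymbol w)-L_k(\boldsymbol w).$$

Since $\Pi$ is nonexpansive, every $\boldsymbol w\in\mathcal W$ satisfies

$$\|\boldsymbol u_{k+1}-\boldsymbol w\|^2\le\|\boldsymbol u_k-\boldsymbol w\|^2-2\alpha_k\big[\lambda_kD(\boldsymbol w)-L_k(\boldsymbol w)\big]+49h^2\alpha_k^2.\tag{5}$$

Take $\boldsymbol w=\boldsymbol u^*$. By (4), we have $\lambda_k\ge J(\boldsymbol u_k)-6h\eta$ and $L_k(\boldsymbol u^*)\le J^*D(\boldsymbol u^*)+3h\eta$. The bracket in (5) is therefore at least $\frac12(J(\boldsymbol u_k)-J^*)-9h\eta$.

Fix $s>0$. By compactness and uniqueness, there is $c>0$ such that $J(\boldsymbol w)\ge J^*+c$ for all $\boldsymbol w\in\mathcal W$ with $\|\boldsymbol w-\boldsymbol u^*\|\ge s$. Choose $\eta=c/(36h)$. For all large $k$,

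$$\|\boldsymbol u_k-\boldsymbol u^*\|\ge s\quad\Longrightarrow\quad\|\boldsymbol u_{k+1}-\boldsymbol u^*\|^2\le\|\boldsymbol u_k-\boldsymbol u^*\|^2-c\alpha_k/4.$$

Because $\sum_k\alpha_k=\infty$, the iterates lie within $s$ of $\boldsymbol u^*$ infinitely often. Eventually each step has length at most $7h\alpha_k\le s$, and the distance to $\boldsymbol u^*$ decreases whenever it is at least $s$. Thus $\limsup_k\|\boldsymbol u_k-\boldsymbol u^*\|\le2s$. Letting $s\to0$ completes the proof. $\square$

### 3.2 Performance analysis

To compare the limit with $Q^*$, we need the data to include the pairs on which $Q^*$ depends.

**(IV)** If $z\in\mathcal Z$ and $\mathbf P(x'\mid z)>0$, then $(x',a')\in\mathcal Z$ for every action $a'$.

This is automatic when all pairs are sampled infinitely often. Without such a condition, $Q^*$ can be unidentifiable even when it is representable and $\boldsymbol\Sigma_\mu$ is non-singular [1]. From now on, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal Z$, and

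$$\varepsilon_\Phi=\min_{\boldsymbol w\in\mathcal W}\|Q^*-Q_{\boldsymbol w}\|_\infty.$$

**Theorem 2.** *Under Assumptions (I)–(IV),*

$$\|Q^*-Q_{\boldsymbol u^*}\|_\infty\le\frac{1+\gamma}{(1-\gamma)(1-\tau)}\,\varepsilon_\Phi.$$

There is no additive term. If $Q^*=Q_{\boldsymbol w}$ for some $\boldsymbol w\in\mathcal W$, then MQL converges to $Q^*$, whether or not the class is closed under $\mathsf H$. The factor does not depend on $K$, on the number of states or on the sampling frequencies. As $\tau\to0$, it approaches the standard guarantee for minimizing the sup-norm Bellman residual, a problem that is NP-hard in general [21].

A large enough radius imposes no restriction. Suppose that $\boldsymbol\Sigma_\mu\succeq\sigma\boldsymbol I$ for some distribution $\mu$ on $\mathcal Z$. Any $Q_{\boldsymbol w}$ at least as accurate as the zero function has $\sqrt\sigma\|\boldsymbol w\|\le\|Q_{\boldsymbol w}\|_\infty\le2\rho h$. For $B\ge2\rho h/\sqrt\sigma$, the quantity $\varepsilon_\Phi$ is therefore the best error over all of $\mathbb R^K$, and it is at most the projection error in (1).

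We also have a finite-time guarantee. Say that a family of cells has *oscillation at most $\omega$* if, for every $\boldsymbol w\in\mathcal W$, any two values of $Q^*-Q_{\boldsymbol w}$ within one cell differ by at most $\omega$.

**Theorem 3.** *Assume (I)–(IV). Let $\mathcal C$ be a finite family of cells that covers $\mathcal Z$ and has oscillation at most $\omega$. Suppose that every scan in rounds $k,\dots,2k-1$ includes all cells of $\mathcal C$. With probability at least $1-\zeta$, the average $\bar{\boldsymbol u}=\frac1k\sum_{i=k}^{2k-1}\boldsymbol u_i$ satisfies*

$$\|Q^*-Q_{\bar{\boldsymbol u}}\|_\infty\le\frac{1+\gamma}{(1-\gamma)(1-\tau)}\,\varepsilon_\Phi+\frac{13(\omega+e_k)}{(1-\gamma)^2}.$$

To count samples, suppose that the scans before round $2k$ consist of $\mathcal C$, with $|\mathcal C|=N$. Suppose also that the expected wait for any cell, given any history, is at most $T_{\rm wait}$. Round $i$ makes at most $3N^2i$ probes of $i$ transitions each. The expected length of the stream used is thus at most $8N^2k^3T_{\rm wait}$.

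- For finite $\mathcal Z$, singletons give $\omega=0$ and $N=|\mathcal Z|$. The last term of the bound is at most $\eta$ for some $k=\tilde O(KB^2h^4/\eta^2)$. The sample size is polynomial in $|\mathcal Z|$, $T_{\rm wait}$, $K$, $B$, $h$ and $1/\eta$.
- For any $\mathcal Z$, we can group pairs into $N\le(1+4/d)^K$ cells whose feature vectors have diameter at most $d$. Then $\omega\le2\varepsilon_\Phi+2Bd$. The number of probes no longer depends on the number of states, but the approximation factor becomes $O(h^2)$. The singletons required by (III) can be introduced in later rounds.

Exponential dependence on $K$ is also known to arise in planning with a representable $Q^*$, even with a simulator [26].

### 3.2.1 Proof of Theorem 2

*Proof.* Let $M(\boldsymbol w)=\sup_{\mathcal Z}(Q^*-Q_{\boldsymbol w})$. Apply $\mathsf H$ to the inequality $Q^*\le Q_{\boldsymbol w}+M(\boldsymbol w)$. By (IV), on $\mathcal Z$,

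$$Q^*\le\mathsf HQ_{\boldsymbol w}+\gamma M(\boldsymbol w).\tag{6}$$

Subtracting $Q_{\boldsymbol w}$ and taking suprema gives $M(\boldsymbol w)\le h\,b(\boldsymbol w)$. Substituting this into (6) gives MacQueen's bound [17], and hence $U\ge Q^*$ on $\mathcal Z$.

Let $\boldsymbol w^\circ$ attain $\varepsilon_\Phi$. Then $|\mathsf HQ_{\boldsymbol w^\circ}-Q^*|\le\gamma\varepsilon_\Phi$ on $\mathcal Z$, so

$$b(\boldsymbol w^\circ)\le(1+\gamma)\varepsilon_\Phi,\qquad U\le\mathsf HQ_{\boldsymbol w^\circ}+\gamma h\,b(\boldsymbol w^\circ)\le Q^*+2\gamma h\varepsilon_\Phi.\tag{7}$$

Also $Q_{\boldsymbol w^\circ}-U\le Q_{\boldsymbol w^\circ}-Q^*\le\varepsilon_\Phi$. Thus $\mathcal E(\boldsymbol w^\circ)\le\varepsilon_\Phi$, and

$$\mathcal E(\boldsymbol u^*)\le J^*\le J(\boldsymbol w^\circ)\le\frac{\varepsilon_\Phi}{1-\tau}.$$

Finally,

$$Q^*-Q_{\boldsymbol u^*}\le h\,b(\boldsymbol u^*)\le(1+\gamma)h\,\mathcal E(\boldsymbol u^*),\qquad Q_{\boldsymbol u^*}-Q^*\le\mathcal E(\boldsymbol u^*)+2\gamma h\varepsilon_\Phi.$$

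Both right-hand sides are at most $(1+\gamma)h\varepsilon_\Phi/(1-\tau)$. $\square$

### 3.2.2 Proof of Theorem 3

*Proof.* By Lemma 1, all rounds are accurate with probability at least $1-\zeta$. Work on this event, put $s=\omega+e_k$, and consider a round $i\in\{k,\dots,2k-1\}$.

For any $\boldsymbol w\in\mathcal W$, some cell of $\mathcal C$ has $Q^*-Q_{\boldsymbol w}\ge M(\boldsymbol w)-\omega$ throughout. By (6) and Lemma 2(b), a search at $\boldsymbol w$ returns

$$\delta\ge(1-\gamma)M(\boldsymbol w)-s.\tag{8}$$

In a fast iteration, Lemma 2(c) and (6) give $y_j\ge\nu_j(Q^*)-\gamma M(\boldsymbol v_j)-e_k$. By (8), $\gamma h\delta_j\ge\gamma M(\boldsymbol v_j)-\gamma hs$. Adding these gives a lower bound on the label. Lemma 2(c) at $\boldsymbol v=\boldsymbol w^\circ$ and (7) give an upper bound:

$$\nu_S(Q^*)-hs\le\ell_S\le\nu_S(Q^*)+2\gamma h\varepsilon_\Phi+2he_k.\tag{9}$$

The lower bound in (9), Lemma 2(a) and (7) show that every function in (3) is at most $\varepsilon_\Phi+hs$ at $\boldsymbol w^\circ$. Let $\Delta_i=\|\boldsymbol u_i-\boldsymbol w^\circ\|^2\le4B^2$. Since $\lambda_iD(\boldsymbol w^\circ)\ge(1-\tau)m_i$, inequality (5) gives

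$$(1-\tau)m_i\le\varepsilon_\Phi+hs+\frac{\Delta_i-\Delta_{i+1}}{2\alpha_i}+\frac{49}{2}h^2\alpha_i.$$

Average over $i$. Because $1/\alpha_i$ increases, summation by parts bounds the contribution of the last two terms by

$$\frac{2B^2}{k\alpha_{2k}}+\frac{49}{2}h^2\alpha_k\le\frac{18hB}{\sqrt k}\le2he_k.$$

The average $\bar m$ of the $m_i$ therefore satisfies $\bar m\le\varepsilon_\Phi/(1-\tau)+6hs$.

It remains to bound the error in terms of $m_i$. By (8) at $\boldsymbol w=\boldsymbol u_i$,

$$Q^*-Q_{\boldsymbol u_i}\le(1+\gamma)hm_i+hs.$$

For $z\in S\in\mathcal C$, the upper bound in (9) gives

$$(Q_{\boldsymbol u_i}-Q^*)(z)\le\nu_S(Q_{\boldsymbol u_i}-Q^*)+\omega\le m_i+2\gamma h\varepsilon_\Phi+2hs.$$

Average both inequalities over $i$ and insert the bound on $\bar m$. Each right-hand side is then at most $(1+\gamma)h\varepsilon_\Phi/(1-\tau)+13h^2s$. $\square$

## 4 Negative results

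We now examine two constructions. The first explains why the limit of MQL ignores sampling frequencies and why the algorithm must recognize pairs. The second concerns its approximation factor.

### 4.1 Switching the sampling distribution

A *learner* is any possibly randomized rule that maps the first $t$ transitions to a vector $\boldsymbol w_t$. It is *feature-only* if it sees just the rewards and the feature vectors at $z_t$ and $x'_t$.

**Theorem 4.** *(a) Suppose that, on some MDP, a learner converges w.p.1 to distinct constants $\boldsymbol w^{(1)}$ and $\boldsymbol w^{(2)}$ under i.i.d. sampling from distributions $\mu_1$ and $\mu_2$ with the same support. Then there is a sampling scheme satisfying (I) under which, w.p.1, it does not converge.*

*(b) No feature-only learner both converges w.p.1 whenever (I) and (II) hold, and converges w.p.1 to every representable $Q^*$ under i.i.d. sampling with full support.*

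*Proof.* (a) We alternate between the two distributions at deterministic times $0=t_0<t_1<\cdots$. Suppose the schedule is fixed up to $t_{j-1}$, and let $i\in\{1,2\}$ have the parity of $j$. Consider using $\mu_i$ forever after that time. The supports agree and only finitely many samples are affected, so the law of the data is absolutely continuous with respect to the i.i.d. law for $\mu_i$. The learner would therefore converge to $\boldsymbol w^{(i)}$ w.p.1. Choose $t_j>t_{j-1}$ such that

$$\mathbb P\big[\|\boldsymbol w_{t_j}-\boldsymbol w^{(i)}\|>1/j\big]\le2^{-j}.$$

Later switches do not change this probability. By the Borel–Cantelli lemma, both constants are limit points w.p.1. Each pair in the support is drawn at every step, independently, with probability at least $\min\{\mu_1(z),\mu_2(z)\}>0$. Hence (I) holds.

(b) We use an aliasing example of the kind discussed in [23, Section 11.6]. Take one state, two actions with rewards $0$ and $1$, and the feature $\phi\equiv1$. Sample the second action with probability $q$. A feature-only learner cannot distinguish this from the MDP in which both actions pay a Bernoulli$(q)$ reward. There $Q^*\equiv qh$ is representable, so the learner must converge to $qh$. Apply (a) with $q=1/3$ and $q=2/3$. $\square$

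On this example, the fixed-point equation of CQL [4, Eq. (5)] is $u=q+\gamma u$, so its limit is $qh$. By part (a), the convergence theorem of [4] does not extend to Assumption (I) without a change of algorithm.

### 4.2 Memory and the approximation factor

With enough memory, a learner could solve a finite MDP in a table and then fit the result. Deep lookahead [11] avoids the table, but its memory grows with $h$ and its sample size is exponential in $h$. With small memory, the exponent of $h$ in our bound cannot be lowered unless $\mathsf P\subseteq\mathsf{polyL}$. This inclusion says that every polynomial-time problem can be solved in polylogarithmic space, and it is widely conjectured to be false.

**Theorem 5.** *Fix $c>0$ and $\theta<1$. Consider MDPs with $n$ states, two actions, rewards in $\{0,1\}$, integer horizon $h$, the feature $\phi\equiv1$, and uniform i.i.d. sampling. Suppose that a probabilistic Turing machine, given $n$ and $h$ and reading the stream once, uses $\operatorname{polylog}(nh)$ bits and stops within $2^{\operatorname{polylog}(nh)}$ steps. Suppose also that, on every such MDP, its output $w$ satisfies*

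$$\|Q^*-Q_w\|_\infty\le c\,h^\theta\min_{w'}\|Q^*-Q_{w'}\|_\infty+h/100$$

*with probability at least $2/3$. Then $\mathsf P\subseteq\mathsf{polyL}$.*

*Proof.* We use the correspondence between public-coin verifiers and MDPs [7], and the two complexity results stated in Supplement A.

Take a language in $\mathsf P$, an input of length $m$, and the verifier of [10]. Pad its running time to a power of two $T=\operatorname{poly}(m)$. A state of the MDP consists of an $O(\log m)$-bit verifier configuration and a counter in $\{0,\dots,2T-1\}$. Invalid encodings are treated as halted, rejecting configurations.

During the first $T$ steps, the MDP simulates the verifier with zero reward, and the action supplies any bit requested from the prover. During the next $T$ steps, the configuration is frozen, and the reward is $1$ if it is accepting and $0$ otherwise. The process then returns to the initial state. Uniformly sampled transitions can be generated in $O(\log m)$ space.

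Let $q$ be the largest acceptance probability of any prover. Since the coins are public, the optimal value $V_0$ of the initial state satisfies $V_0=q\gamma^T(1-\gamma^T)h+\gamma^{2T}V_0$. Thus

$$V_0=qh\,\frac{\gamma^T}{1+\gamma^T}.$$

From any pair $z$, the process returns to the initial state after a fixed number $j\le2T$ of steps. Hence $\gamma^jV_0\le Q^*(z)\le j+\gamma^jV_0$. As $(1-\gamma^j)V_0\le j$, the constant $V_0$ approximates $Q^*$ within $2T$.

Choose $h=\operatorname{poly}(m)$ with $h\ge10T$ and $2cTh^\theta\le h/100$. Then $\gamma^T\ge9/10$. Inputs in the language have $V_0\ge6h/19$, and all other inputs have $V_0\le h/6$. With probability at least $2/3$, the learner returns $w$ with $|w-V_0|\le h/50$.

Comparing $w$ with $h/4$ therefore decides the language with bounded error, in polylogarithmic space and $2^{\operatorname{polylog}(m)}$ time. By [3], the language is in $\mathsf{polyL}$. $\square$

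By Theorem 3 with $B=h$ and $\tau=1/2$, MQL attains this guarantee with $\theta=1$ and $c=4$, using polynomially many samples. Supplement B shows that logarithmic precision suffices.

## 5 Conclusions and future work

MQL converges under the sampling condition of tabular $Q$-learning while storing $O(K)$ numbers. Its limit is the same for all policies that explore the same pairs, and its error is proportional to the best approximation error of $Q^*$.

The method discards the transitions outside the cell being probed. Its sample bound is quadratic in the number of cells and of order $\eta^{-6}$ in the accuracy, and we have not tested it experimentally. It would be useful to know how far these costs can be reduced without changing the limit or the memory requirement.

## Broader impact

This work is theoretical. Its guarantees concern value estimates and presuppose continued exploration, so they do not establish that the learning process is safe in an application.

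# Supplementary Material

## A Results used from the literature

**Azuma–Hoeffding inequality.** Let $X_1,\dots,X_k$ take values in an interval of length $l$, with $X_i$ measurable with respect to $\mathcal G_i$ for a filtration $(\mathcal G_i)$. For every $x>0$,

$$\mathbb P\Big[\Big|\frac1k\sum_i\big(X_i-\mathbb E[X_i\mid\mathcal G_{i-1}]\big)\Big|>x\Big]\le2e^{-2kx^2/l^2}.$$

**Log-space verifiers [10].** Every language in $\mathsf P$ has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time, receiving coins and prover messages sequentially. For inputs in the language, some prover is accepted with probability at least $2/3$. For other inputs, every prover is accepted with probability at most $1/3$.

**Derandomization of space [3].** Let $S(m)\ge\log m$ be space-constructible. A language decided with bounded error in space $S$ and time $2^{O(S)}$ can be decided deterministically in space $O(S^2)$.

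## B Proofs of the lemmas

### B.1 Proof of Lemma 1

Every cell contains a pair that is sampled infinitely often, so every probe ends w.p.1. Round $k$ has at most $Nk+Nk^2(1+Nk)\le3N^2k^3$ probes, so it also ends.

Fix a position in the sequence of probes of the round, and condition on the history at the start of that probe. Its transitions occur at stopping times $t_1<\dots<t_k$, because $z_t$ is $\mathcal F_t$-measurable. For fixed $\boldsymbol w\in\mathcal W$, the variable

$$r_{t_i}+\gamma\max_{a'}Q_{\boldsymbol w}(x'_{t_i},a')$$

lies in $[-2B,2B]$. By (I), its conditional mean given $\mathcal F_{t_i}$ is $(\mathsf HQ_{\boldsymbol w})(z_{t_i})$. With $\Lambda=(K+5)\log(3Nk/\zeta)$, the Azuma–Hoeffding inequality gives

$$\mathbb P\Big[|Y(\boldsymbol w)-\nu(\mathsf HQ_{\boldsymbol w})|>B\sqrt{8\Lambda/k}\Big]\le2e^{-\Lambda}.$$

The ball $\mathcal W$ has a $B/k$-net of at most $(3k)^K$ points, and the deviation is $2$-Lipschitz in $\boldsymbol w$. If it is at most $B\sqrt{8\Lambda/k}$ on the net, then it is at most $B\sqrt{8\Lambda/k}+2B/k\le e_k$ on $\mathcal W$. A union bound over the net and the probes gives a failure probability of at most

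$$6N^2k^3(3k)^Ke^{-\Lambda}\le\frac{\zeta}{2k^2}.\qquad\square$$

### B.2 Proof of Lemma 2

Consider a probe at $\boldsymbol w$. For every $\boldsymbol w'\in\mathcal W$,

$$\bar r+\gamma\bar{\boldsymbol\phi}'\cdot\boldsymbol w'\le Y(\boldsymbol w')\le\nu(\mathsf HQ_{\boldsymbol w'})+e_k.\tag{10}$$

Subtracting $\bar{\boldsymbol\phi}\cdot\boldsymbol w'=\nu(Q_{\boldsymbol w'})$ proves (a).

Since the actions $a'_t$ are greedy for $Q_{\boldsymbol w}$, we also have $y=Y(\boldsymbol w)\ge\nu(\mathsf HQ_{\boldsymbol w})-e_k$. A search keeps the largest temporal difference, so this proves (b). It also gives the lower bound on $y_j$ in (c). The identity for $\boldsymbol\psi_S$ holds by definition.

For the bound on $\ell_S$, let $\boldsymbol d_j=\gamma\bar{\boldsymbol\phi}'_j+\gamma h\boldsymbol g_j$, so that $\|\boldsymbol d_j\|\le2h$. By (10) and (a), for every $\boldsymbol v\in\mathcal W$,

$$y_j+\gamma h\delta_j\le\nu_j(\mathsf HQ_{\boldsymbol v})+\gamma h\,b(\boldsymbol v)+he_k+\boldsymbol d_j\cdot(\boldsymbol v_j-\boldsymbol v).\tag{11}$$

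We control the last term by the online gradient argument of [30]. Update (2a) gives

$$\|\boldsymbol v_{j+1}-\boldsymbol v\|^2\le\|\boldsymbol v_j-\boldsymbol v\|^2-2\alpha_k\boldsymbol d_j\cdot(\boldsymbol v_j-\boldsymbol v)+4h^2\alpha_k^2.$$

Summing and using $\boldsymbol v_1=\boldsymbol0$,

$$\frac1k\sum_j\boldsymbol d_j\cdot(\boldsymbol v_j-\boldsymbol v)\le\frac{B^2}{2k\alpha_k}+2h^2\alpha_k=\frac{2hB}{\sqrt k}\le he_k.$$

Averaging (11) over $j$ completes the proof. $\square$

### B.3 Finite precision

Suppose that each update in round $k$ is rounded to a point of $\mathcal W$ within distance $B/k$. This adds at most $4B^2/k$ to each squared-distance inequality. The term $2hB/\sqrt k$ in B.2 becomes $6hB/\sqrt k$, and the term $18hB/\sqrt k$ in Section 3.2.2 becomes $22hB/\sqrt k$. These are still at most $he_k$ and $2he_k$, respectively. In (5), the added term is $O(\alpha_k^2)$.

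Theorems 1–3 therefore hold unchanged. In the setting of Theorem 5, the averages in a probe are fractions with denominator $k$. Rounding the updates to a dyadic grid then lets MQL run in $O(\log(nh))$ bits.
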